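# A Short Proof that VaLUH Dominates Chodrow's Sampler for Vertex-Labeled Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Abuissa and Riondato (KDD '26): their three VaLUH algorithms sample uniformly from the configuration model of vertex-labeled hypergraphs, dominate Chodrow's algorithm in Peskun's order, and mix at least as fast. A Curveball trade deletes two edges and completes what is left uniformly at random. This observation gives one transition formula for all three algorithms, with no enumeration of labeled hypergraphs. The original paper does not fix a distance in which to measure mixing. We prove the comparison in the spectral ($\ell^2$) sense, which is that of the result it cites. In total variation, we prove it up to an additive term, and we show that without this term it is false for VaLUH-d.

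**Keywords:** Configuration Model, Markov Chain Monte Carlo, Peskun's Order

## 1 Introduction

Hypergraphs record interactions among groups of any size. To decide whether a pattern in an observed hypergraph is significant, one compares it with random hypergraphs that have the same vertex degrees and edge sizes. These are usually drawn with a Markov chain (MC), which must have the right stationary distribution and should approach it quickly.

Abuissa and Riondato [1] give three such chains, VaLUH-smh, VaLUH-e, and VaLUH-d, and show that they improve on the algorithm sc of Chodrow [3]. Their analysis counts the stub-labelings and the edge-labelings of a hypergraph. For each kind of labeling, it then counts the labeled neighbors of a state and sums over them. It imports the analysis of sc, irreducibility, and the passage from Peskun's order to mixing time.

**Contributions.** We reprove this result (Thm. 4.1) without those counts and without the imported results.

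- One formula, Eq. (4), gives the transition probabilities of every VaLUH algorithm. Uniformity and Peskun dominance can be read off from it.
- The same formula shows that the chains have no negative eigenvalues. Peskun's order alone does not compare convergence rates, and this fact supplies the missing step.
- We show that the mixing claim is false if read as an exact inequality in total variation (Prop. 4.6). The proof of Thm. 4.1 does not use this counterexample.

## 2 Related Work

The closest work is [1], and we know of no other proof of its result. Curveball trades are due to Verhelst [19] and Strona et al. [17]. Fosdick et al. [6] use acceptance probabilities based on edge multiplicities for dyadic multigraphs. Other recent work treats the stub-labeled model [9, 10] or uniform binary matrices [7], where the target distribution is different.

Viewing a trade as conditional resampling is not new. Chodrow [3] defines his reshuffle in this way on stub-labeled hypergraphs, and Eq. (3) is his, as corrected in [1]. Carstens and Kleer [2] treat Curveball on binary matrices as a heat-bath chain, and such chains have no negative eigenvalues [5]. We apply this view after the labels have been erased, where it covers all four algorithms at once.

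Our other tools are known. The irreducibility proof is the interchange argument going back to Ryser [16]. Proving positivity through level sets is an idea we take from Rudolf and Ullrich [15]. The quadratic form behind Peskun's order [14] appears in Tierney [18].

For mixing times, [1, Lemma 3.2] appeals to Mira [12, Thm. 2], which is a statement about eigenvalues (see [13, Sect. 6]). For other chains, Holroyd [8] and Ding and Peres [4] show that extra updates or changed rates can delay mixing in total variation.

## 3 Preliminaries

### 3.1 Hypergraphs

A *vertex-labeled hypergraph* (VLH) $H$ is a multiset of $m$ non-empty subsets, called edges, of a fixed finite vertex set. We write $\mathsf m_H(a)$ for the multiplicity of the edge $a$, and $s_H$ for the number of different edges. Let $N\doteq\binom m2$.

An *edge-labeled* version of $H$ lists its edges in order of non-increasing size. A *stub-labeled* version numbers the occurrences (stubs) of each vertex $v$ from $1$ to $\deg(v)$, and leaves the edges unordered.

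**Curveball trades.** A trade replaces two edges $a,b$ with edges $c,d$. Both new edges receive $a\cap b$. A uniformly random subset of $a\triangle b$ of size $|a\setminus b|$ goes to $c$, and the rest goes to $d$. With edge labels, $c$ and $d$ take the positions of $a$ and $b$. With stub labels, the stubs follow their vertices, and the two stubs of each vertex of $a\cap b$ are assigned by a fair coin.

### 3.2 The null model

Let $\mathcal D$ be the set of VLHs with the same vertex degrees and edge sizes as an observed VLH $\mathring H$. The configuration model is the uniform distribution $\psi$ on $\mathcal D$. We assume $|\mathcal D|\ge2$. Then $s_H\ge 2$ for all $H\in\mathcal D$, because a VLH whose $m$ edges coincide is determined by its degrees.

### 3.3 Markov-Chain-Monte-Carlo

For proposal probabilities $\phi$ and a target $\zeta$, the Metropolis-Hastings (MH) rule accepts a move from $S$ to $S'$ with probability
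$$\min\left\{1,\frac{\zeta(S')\,\phi(S',S)}{\zeta(S)\,\phi(S,S')}\right\}.$$

**Peskun's order.** For transition matrices on $\mathcal D$ with stationary distribution $\psi$, we write $\xi\succeq_{\rm P}\xi'$ if $\xi(H,K)\ge\xi'(H,K)$ whenever $H\ne K$.

**Mixing times.** Let $\xi$ be symmetric, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. The chi-square distance of a distribution $\mu$ from $\psi$ is $|\mathcal D|\,\|\mu-\psi\|_2^2$. We use two $\ell^2$ mixing times.

- $\tau(\varepsilon)$ is the least $t$ such that $\|\mu\xi^t-\psi\|_2\le\varepsilon\|\mu-\psi\|_2$ for every initial distribution $\mu$.
- $\bar\tau(\varepsilon)$ is the least $t$ such that the chi-square distance after $t$ steps, averaged over the starting states, is at most $\varepsilon$.

By the spectral theorem, these conditions are respectively
$$\max_{i\ge2}|\lambda_i|^t\le\varepsilon\qquad\text{and}\qquad\sum_{i\ge2}\lambda_i^{2t}\le\varepsilon. \tag{1}$$

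For total variation, let $\mathsf{tv}(H,t)\doteq\frac12\|\xi^t(H,\cdot)-\psi\|_1$. Let $\tau^{\rm TV}(\varepsilon)$ be the least $t$ with $\max_H\mathsf{tv}(H,t)\le\varepsilon$.

## 4 Analysis of the Algorithms for the VLH Configuration Model

In one step, each algorithm picks two edges $a,b$, trades them for $c,d$, and accepts or rejects the outcome. Let $H$ and $K$ be the VLHs underlying the current and the proposed state. Acceptance affects the underlying VLH only if $K\ne H$, and the rules in that case are as follows [1, Sect. 4].

- **sc** uses stub labels and picks uniformly among all $N$ pairs of edges. It accepts with probability $2^{-|a\cap b|}/(\mathsf m_H(a)\mathsf m_H(b))$.
- **VaLUH-smh** and **VaLUH-e** use stub labels and edge labels, respectively, and also pick uniformly among all $N$ pairs. Let $L(H)$ be the set of labeled versions of $H$. They apply MH to the target that gives mass $1/(|L(H)||\mathcal D|)$ to each member of $L(H)$.
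- **VaLUH-d** runs on $\mathcal D$ and picks uniformly among the $\binom{s_H}2$ pairs of different edges. It applies MH to the target $\psi$.

The following statement collects the results in Lemmas 4.4, 4.7, 4.9 and Facts 4.3, 4.6, 4.8 of [1], with the meaning of mixing time made explicit.

**Theorem 4.1.** *Each of the four algorithms induces on $\mathcal D$ an irreducible, aperiodic MC with a symmetric transition matrix, which therefore converges to $\psi$. These matrices satisfy $\xi_{\rm SMH}=\xi_{\rm E}$ and, for $X\in\{\mathrm{SMH},\mathrm E,\mathrm D\}$:*

1. *$\xi_X\succeq_{\rm P}\xi_{\rm SC}$;*
2. *$0\le\lambda_i(\xi_X)\le\lambda_i(\xi_{\rm SC})$ for every $i$;*
3. *$\tau_X(\varepsilon)\le\tau_{\rm SC}(\varepsilon)$ and $\bar\tau_X(\varepsilon)\le\bar\tau_{\rm SC}(\varepsilon)$ for every $\varepsilon>0$.*

### 4.1 Trades are uniform completions

Deleting two edges $a,b$ from $H$ leaves a *remainder* $R$. Its *completions* are the members of $\mathcal D$ that contain $R$ as a multiset. We denote their set by $\mathcal D_R$.

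Edges $c,d$ complete $R$ exactly when they have the sizes of $a,b$ and cover each vertex as often as $a,b$ do. The second condition says that $c\cap d=a\cap b$ and $c\cup d=a\cup b$. So the completions are precisely the outcomes of the trade. If $a=b$, the only completion is $H$. Otherwise, every completion comes from the same number of subsets of $a\triangle b$: two if $|a|=|b|$, and one if not.

Moreover, either edge of a completing pair determines the other. Hence, if $K\ne H$, the sets $a,b,c,d$ are all different, and $R$ is the multiset intersection of $H$ and $K$. We have shown the following.

**Fact 4.2.** *Whatever the labels, a trade with remainder $R$ yields a uniformly random member of $\mathcal D_R$. Two different VLHs have at most one common remainder.*

Call $H\neq K$ *neighbors* if they have a common remainder $R$. All moves between different VLHs are between neighbors. Let $p(H,R)$ be the probability that the pair picked at $H$ leaves $R$. For neighbors,
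$$p(H,R)=\begin{cases}\mathsf m_H(a)\mathsf m_H(b)/N&\text{for sc, VaLUH-smh, and VaLUH-e},\\[2pt] 1/\binom{s_H}2&\text{for VaLUH-d}.\end{cases}$$
In both cases $p(H,R)\ge1/N$. By Fact 4.2, from any labeling of $H$,
$$\Pr(K\text{ is proposed})=\frac{p(H,R)}{|\mathcal D_R|}. \tag{2}$$

### 4.2 Chodrow's algorithm

Multiplying Eq. (2) by the acceptance probability of sc cancels the multiplicities:
$$\xi_{\rm SC}(H,K)=\frac{2^{-|a\cap b|}}{N\,|\mathcal D_R|}. \tag{3}$$
This expression is symmetric in $H$ and $K$, since $a\cap b=c\cap d$.

### 4.3 The VaLUH algorithms

We claim that all three algorithms accept with probability $\min\{1,p(K,R)/p(H,R)\}$. For VaLUH-d, this is the MH rule applied to Eq. (2).

For the other two, the proposal $\phi$ on labeled states is symmetric. Indeed, two different states that are one trade apart differ in exactly two labeled edges. From either state, that pair is picked with probability $1/N$, and the trade then chooses uniformly from the same set of outcomes. So the MH ratio is $|L(H)|/|L(K)|$. Summing $\phi(S,S')=\phi(S',S)$ over $S\in L(H)$ and $S'\in L(K)$, and using Eq. (2), gives
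$$|L(H)|\,p(H,R)=|L(K)|\,p(K,R),$$
which proves the claim.

Multiplying by Eq. (2), we obtain for every VaLUH algorithm
$$\boxed{\ \xi_X(H,K)=\frac{\min\{p(H,R),\,p(K,R)\}}{|\mathcal D_R|}\ \ge\ \frac1{N\,|\mathcal D_R|}\ \ge\ \xi_{\rm SC}(H,K).\ } \tag{4}$$

The probabilities in Eqs. (3) and (4) do not depend on the labels, so each algorithm induces an MC on $\mathcal D$. They are symmetric, so $\psi$ is stationary. VaLUH-smh and VaLUH-e have the same $p$, so $\xi_{\rm SMH}=\xi_{\rm E}$. Equation (4) is part 1 of the theorem.

The explicit formulas of [1] follow by substitution. For the two labeled algorithms, the ratio $p(K,R)/p(H,R)$ equals $(\mathsf m_H(c)+1)(\mathsf m_H(d)+1)/(\mathsf m_H(a)\mathsf m_H(b))$, as in their Eqs. (8) and (12). Substituting $|\mathcal D_R|=\binom{|a\triangle b|}{|a\setminus b|}/(1+\mathbb 1(|a|=|b|))$ gives their Eqs. (5), (9), (13), and (15).

### 4.4 Convergence

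All four chains are aperiodic, because a trade may return its input. They move between any two neighbors with positive probability, so the next lemma gives irreducibility.

**Lemma 4.3.** *Any two members of $\mathcal D$ are joined by a sequence of trades.*

Equation (4) also controls the spectrum.

**Lemma 4.4.** *For every VaLUH algorithm $X$ and every $f\in\mathbb R^{\mathcal D}$, we have $0\le f^\top\xi_Xf\le f^\top\xi_{\rm SC}f$.*

Both proofs are in Appendix A. The min-max characterization of eigenvalues turns Lemma 4.4 into part 2 of the theorem, and Eq. (1) then gives part 3. This completes the proof of Thm. 4.1.

**Total variation.** Here the comparison holds up to a term that does not depend on $\varepsilon$ (proof in Appendix A).

**Corollary 4.5.** *For every VaLUH algorithm $X$ and every $\varepsilon>0$, we have $\tau_X^{\rm TV}(\varepsilon)\le\tau_{\rm SC}^{\rm TV}(\varepsilon)+\tau_X(|\mathcal D|^{-1/2})$.*

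The last term cannot simply be dropped (proof in Appendix B).

**Proposition 4.6.** *There are $\mathring H$ and $\varepsilon>0$ for which $\tau_{\rm D}^{\rm TV}(\varepsilon)>\tau_{\rm SC}^{\rm TV}(\varepsilon)$.*

Thus Lemmas 3.2 and 4.9 of [1] are false if read in total variation.

## 5 Conclusions and Future Work

VaLUH dominates sc because all four algorithms complete a remainder uniformly, and every pair of different edges is picked with probability at least $1/N$. For VaLUH-smh and VaLUH-e, we neither prove nor refute the exact inequality in total variation. The argument of [1] does not settle it either, since it passes through Lemma 3.2 there. We leave this question open.

## A Additional Proofs

**Proof of Lemma 4.3.** Fix an edge size $k$ that occurs, and a set $T$ of $k$ vertices of highest degree. In any member of $\mathcal D$, take an edge $a$ of size $k$. If $a\ne T$, choose $u\in T\setminus a$ and $v\in a\setminus T$. Since $\deg(u)\ge\deg(v)$ and $a$ contains $v$ but not $u$, some edge $b$ contains $u$ but not $v$. Exchanging $u$ and $v$ between $a$ and $b$ is a trade that increases $|a\cap T|$. So trades take both given VLHs to VLHs that have $T$ as an edge. Delete this edge from both and use induction on $m$. ∎

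**Proof of Lemma 4.4.** Note that $p(H,R)=0$ when $H\notin\mathcal D_R$. Consider the matrix with entries
$$A(H,K)\doteq\sum_R\frac{\min\{p(H,R),p(K,R)\}}{|\mathcal D_R|}.$$
Off the diagonal it equals $\xi_X$, by Fact 4.2 and Eq. (4). The entry $A(H,H)$ is the probability of proposing $H$ from $H$, which is at most $\xi_X(H,H)$. Writing $\min\{x,y\}=\int_0^1\mathbb 1(x>z)\mathbb 1(y>z)\,dz$ for $x,y\in[0,1]$, we get
$$f^\top\xi_Xf\ \ge\ f^\top Af=\sum_R\frac1{|\mathcal D_R|}\int_0^1\Big(\sum_{H:\,p(H,R)>z}f(H)\Big)^2dz\ \ge\ 0.$$
Since $\xi_X$ and $\xi_{\rm SC}$ are symmetric and stochastic, Eq. (4) also gives
$$f^\top(\xi_{\rm SC}-\xi_X)f=\frac12\sum_{H\ne K}\big(\xi_X(H,K)-\xi_{\rm SC}(H,K)\big)\big(f(H)-f(K)\big)^2\ge0.\qquad∎$$

**Proof of Corollary 4.5.** We use two standard bounds [11, Ch. 12]. Let $t=\tau^{\rm TV}_{\rm SC}(\varepsilon)$ and $r=\tau_X(|\mathcal D|^{-1/2})$. By Cauchy-Schwarz and Thm. 4.1, every $H$ satisfies
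$$2\,\mathsf{tv}_X(H,t+r)\le|\mathcal D|^{1/2}\lambda_2(\xi_X)^{t+r}\le\lambda_2(\xi_{\rm SC})^t.$$
Let $f$ be an eigenvector of $\xi_{\rm SC}$ for $\lambda_2(\xi_{\rm SC})$, and let $K$ maximize $|f|$. The entries of $f$ sum to zero, so
$$\lambda_2(\xi_{\rm SC})^t|f(K)|=|(\xi_{\rm SC}^t(K,\cdot)-\psi)f|\le2\varepsilon|f(K)|.$$
Hence $\mathsf{tv}_X(H,t+r)\le\varepsilon$. ∎

## B A Counterexample in Total Variation

We prove Prop. 4.6. In the example, convergence requires three vertices to leave the edges of sizes two and three, and they leave those of size three more slowly. The trades that only sc rejects tend to move these vertices back into the slow edges.

**The hypergraph.** Fix an integer $x\ge2$ and a real $\theta>0$, both to be chosen, and let $M\to\infty$. Let $V_0$ consist of three *hubs* $u,v,w$ and $M$ *leaves*. The edges of $\mathring H$ are:

- $x$ copies of $\{u,v\}$ and two copies of $\{u,v,w\}$;
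- one singleton for each leaf;
- the *padding* edges $V_0\cup\{z_1,\dots,z_i\}$ for $1\le i\le M^2$, where the $z_i$ are new vertices.

Every member of $\mathcal D$ contains all the padding edges. Indeed, its largest edge must be the whole vertex set, which uses up $z_{M^2}$ and so forces the next largest edge, and so on. A padding edge is nested with every other edge, so its trades change nothing. A state is therefore determined by its *core*, which consists of its 2-edges and 3-edges.

The padding ensures $m\ge M^2$, while $m-s_H=O(1)$. By Eq. (4), neighbors satisfy
$$N\,\xi_{\rm D}(H,K)=\frac{1+O(M^{-2})}{|\mathcal D_R|}. \tag{5}$$

**Patterns.** Given a starting state $H$, mark the hubs and the leaves in its core. The *pattern* of a state is its core with the names of the unmarked leaves erased. Patterns are the orbits of the permutations of unmarked leaves, and these permutations fix $H$ and preserve both chains. So the pattern evolves as an MC, with matrix $P_X$ for $X\in\{\mathrm D,\mathrm{SC}\}$, and $\mathsf{tv}_X(H,t)$ can be computed on patterns.

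For large $M$, the set of patterns does not depend on $M$. A pattern with $j$ erased entries contains $\Theta(M^j)$ states. Hence the fully erased pattern $o$ has $\psi(o)\to1$.

Each different core edge can trade with $M-O(1)$ unmarked singletons, all disjoint from it. Only $O(1)$ other pairs of edges can change the state. Equations (3) and (5) therefore give
$$P_X=I+\frac{MQ+W_X+O(1/M)}N,$$
where $Q$ and $W_X$ do not depend on $M$ and have the following descriptions.

- $Q$ is the generator that erases each marked vertex of each core edge $b$ at rate $1/(|b|+1)$. Among parallel edges, only one copy is active at a time. An edge with an erased entry is parallel to no other edge.
- $\Delta\doteq W_{\rm D}-W_{\rm SC}$ is the generator in which each pair of different, intersecting core edges $a,b$ moves to each completion at rate $(1-2^{-|a\cap b|})/|\mathcal D_R|$. Singletons do not contribute, since a singleton that meets an edge is contained in it.

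Set $t=\lfloor\theta N/M\rfloor$. Then $P_X^{\lfloor sN/M\rfloor}\to e^{sQ}$ uniformly for $s\in[0,\theta]$. The identity $P_{\rm D}^t-P_{\rm SC}^t=\sum_{j<t}P_{\rm D}^j(P_{\rm D}-P_{\rm SC})P_{\rm SC}^{t-1-j}$ gives a Riemann sum, so
$$M\,(P_{\rm D}^t-P_{\rm SC}^t)\longrightarrow\int_0^\theta e^{sQ}\,\Delta\, e^{(\theta-s)Q}\,ds. \tag{6}$$

**Lemma B.1.** *For all $x$ and $\theta$, and all large $M$, the state $\mathring H$ maximizes $\mathsf{tv}_{\rm SC}(H,t)$.*

*Proof.* Up to renaming leaves, the number of states $H$ is bounded. For each, $\mathsf{tv}_{\rm SC}(H,t)\to\Pr(T_H>\theta)$, where $T_H$ is the time at which the $Q$-process reaches $o$. It suffices to show that this limit is strictly largest at $\mathring H$.

Number the core edges in order of size. Give each entry of edge $i$ an independent exponential time, of rate $1/3$ for a 2-edge and $1/4$ for a 3-edge. Let $\alpha_i$ and $\beta_i$ be the least and the greatest of these times. An edge becomes active once all earlier edges parallel to it have lost a vertex. So we may take
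$$T_H=\max_i\Big(\beta_i+\sum_{j<i,\ j\text{ parallel to }i\text{ in }H}\alpha_j\Big).$$

In $\mathring H$, all core edges of equal size are parallel, so $T_H\le T_{\mathring H}$. No other state has this property, because parallel edges contain no leaves, and two copies of $\{u,v,w\}$ use up $w$.

For $H\ne\mathring H$, take non-parallel core edges $i,j$ of equal size. With positive probability, all their times lie in $(\theta/2,2\theta/3)$ and all other times sum to less than $\theta/3$. On this event, $T_H<\theta<T_{\mathring H}$. ∎

From now on the start is $\mathring H$, so only the hubs are marked. Let $\delta_\theta$ be the corresponding row of the limit in Eq. (6). Let $Y$ be the set of the three patterns that have just one occurrence of a hub, lying in a 3-edge. Let $Z$ be the set of patterns outside $Y\cup\{o\}$.

**Lemma B.2.** *For suitable $x$ and $\theta$, we have $\delta_\theta(Y)>\sum_{y\in Z}|\delta_\theta(y)|$.*

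*Proof.* The $Q$-process makes at most $2x+6$ jumps. It leaves each pattern of $Z$ at rate at least $1/3$, and it never enters $Z$ from outside. So, from any start, it is in $Z$ at time $s$ with probability $O(e^{-0.3s})$. The rows of $\Delta$ vanish outside $Z$. Hence, for fixed $x$ and $\theta\to\infty$,
$$\sum_{y\in Z}|\delta_\theta(y)|=O(\theta e^{-0.3\theta})=o(e^{-\theta/4}). \tag{7}$$

Let $k$ count the occurrences of hubs in the two 3-edges. Put $g=k$ if $k\le5$, and $g=15/2$ if $k=6$. Under $Q$, the count $k$ drops by one at rate $k/4$ if $k\le5$, and at rate $3/4$ if $k=6$. Thus $Qg=-g/4$. Since $g=1$ on $Y$ and $g(o)=0$, Eqs. (6) and (7) give
$$\delta_\theta(Y)=\delta_\theta g+o(e^{-\theta/4})=(c_x+o(1))\,e^{-\theta/4},\qquad c_x\doteq\int_0^\infty e^{s/4}\,\mathbb E[(\Delta g)(y_s)]\,ds,$$
where $(y_s)$ is the $Q$-process. It remains to show that $c_x>0$ for some $x$.

Under $Q$, the 2-edges and the 3-edges evolve independently, and the law of the 3-edges does not depend on $x$. We split $c_x$ according to the value of $k$.

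*Case $k=0$.* The 3-edges meet no other core edge, so $\Delta g=0$.

*Case $k\ge2$.* Let $J$ be the number of different 2-edges that contain a hub. At most $2J+1$ pairs of edges can change $g$, each at total rate at most $1$. So $\Delta g\ge-\frac{15}2(2J+1)$. The 2-edges with exactly one hub are created at rate at most $2/3$, and each disappears at rate $1/3$. Their expected number is thus at most $2$, and $\mathbb EJ\le3$. Also $\Pr(k\ge2)=O(e^{-0.3s})$, uniformly in $x$. By independence, this case contributes at least $-C$, for a constant $C$ that does not depend on $x$.

*Case $k=1$.* If a 3-edge meets another core edge, the two share its hub, and a trade keeps that hub in place. So $\Delta g\ge0$. Suppose that the hub is $u$ or $v$ and that a copy of $\{u,v\}$ survives. The trade with that copy has three completions, each of rate $1/6$, and two of them raise $k$ to $2$. Then $\Delta g\ge1/3$.

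Let $q(s)$ be the probability that, at time $s$, we have $k=1$ with hub $u$ or $v$. Then $q(1)>0$, and $q(s)\ge q(1)e^{-(s-1)/4}$ for $s\ge1$. Copies of $\{u,v\}$ are lost at total rate $2/3$. So this case contributes at least
$$\frac{q(1)}3\int_1^\infty\Pr\big(\mathrm{Poisson}(2s/3)<x\big)\,ds,$$
which tends to infinity with $x$ by monotone convergence.

Choose $x$ with $c_x>0$, and then choose $\theta$ large. ∎

**Proof of Proposition 4.6.** Take $x$ and $\theta$ from Lemma B.2. Let $G$ be the set of patterns $y$ with $P_{\rm SC}^t(\mathring H,y)>\psi(y)$. The $Q$-process is in each pattern of $Y$ at time $\theta$ with positive probability, while $\psi(o)\to1$. So, for large $M$, the set $G$ contains $Y$ and does not contain $o$. We have
$$\mathsf{tv}_{\rm SC}(\mathring H,t)=P_{\rm SC}^t(\mathring H,G)-\psi(G),\qquad \mathsf{tv}_{\rm D}(\mathring H,t)\ge P_{\rm D}^t(\mathring H,G)-\psi(G).$$
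By Eq. (6) and Lemma B.2,
$$\liminf_{M\to\infty}M\big(\mathsf{tv}_{\rm D}(\mathring H,t)-\mathsf{tv}_{\rm SC}(\mathring H,t)\big)\ge\delta_\theta(Y)-\sum_{y\in Z}|\delta_\theta(y)|>0.$$
Fix a large $M$ and set $\varepsilon=\mathsf{tv}_{\rm SC}(\mathring H,t)>0$. Lemma B.1 gives $\tau_{\rm SC}^{\rm TV}(\varepsilon)\le t$. Since the distance from $\psi$ never increases with time, $\tau_{\rm D}^{\rm TV}(\varepsilon)>t$. ∎
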